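\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\g}{\mathfrak g}
\newcommand{\supp}{\operatorname{supp}}
\title{Identifiability by Noise: A Sharp Condition on the Initial Data for a Class of Nonlinear SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when one trajectory determines a nonlinear stochastic partial differential equation (SPDE). We consider scalar semilinear equations on the $d$-torus with constant coefficients, polynomial drift, and affine noise driven by one Wiener process. The equation is either parabolic of any order with a positively curved convex principal symbol, or one-dimensional of odd order. The nonlinearity satisfies an explicit mode-interaction condition. The noise has a part proportional to $u$, or an additive part if the leading nonlinearity is a pure power. Suppose that the frequencies of the smooth initial datum span $\R^d$. We prove that, almost surely, the spatial derivatives of the solution then obey no polynomial relation on any space-time patch, for as long as the solution exists and, in the odd-order case, remains nonconstant. Exact data on one patch of one path therefore determine the drift and diffusion among all differential polynomials, up to a sign and one Girsanov parameter. The spanning condition is necessary, and it does not depend on the dictionary. Examples include the Burgers, KdV, Allen--Cahn and Cahn--Hilliard equations with noise $u\,dW$. The conclusion fails for linear equations and can fail without noise.
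\end{abstract}

\section{Introduction}

Methods such as SINDy \cite{BPK}, PDE-FIND \cite{Rudy} and IDENT \cite{KLL} discover an evolution equation by regressing the observed dynamics on a dictionary of features, typically products of $u$ and its derivatives. Mathpati et al.\ \cite{Math} brought this approach to SPDEs. The Stoch-IDENT framework of Cui and He \cite{CH} treats nonlinear, high-order equations driven by a Wiener process that depends only on time.

All these methods require the features to be linearly independent along the observed solution. If a combination $Q$ of features vanishes there, the drifts $F$ and $F+Q$ explain the data equally well. We call such a $Q$ a \emph{constraint}. Steady states, traveling waves and solutions in invariant subspaces \cite{GS} satisfy constraints, as do all trigonometric polynomials.

For linear equations with constant coefficients, He, Zhao and Zhong \cite{HZZ} exclude linear constraints by requiring that the initial frequencies not lie on certain algebraic hypersurfaces. Cui and He \cite[Section 3.1]{CH} extend this to linear SPDEs. In both cases the number of required modes grows with the dictionary. For nonlinear PDEs, Scholl et al.\ \cite{Scholl} characterize uniqueness by rank conditions on the observed solution. There are also criteria for linear SDEs \cite{Wang} and for finite-mode observations of stochastic reaction--diffusion equations \cite{DR}, and a statistical theory for noise with infinitely many spatial components \cite{Cia}. To our knowledge, no earlier result says which initial data make a nonlinear SPDE of the kind used in \cite{CH} identifiable.

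In this work we answer that question for the class specified by Assumptions~\ref{A1}--\ref{A3} below. It consists of semilinear polynomial equations, parabolic or one-dimensional dispersive, with interacting modes and a suitable affine noise. For this class, noise and nonlinearity together generate all the richness that identification needs. Our contributions are the following.
\begin{enumerate}
\item We show that the only obstruction is a continuous translation symmetry of the initial datum (Theorem~\ref{main}). In one dimension every nonconstant smooth datum works. In $d$ dimensions, $\cos x_1+\dots+\cos x_d$ works for all dictionaries at once.
\item We determine exactly which polynomial SPDEs fit one patch of one path (Theorem~\ref{ident}).
\item In the parabolic case, at all but countably many times, a single snapshot almost surely separates all features. Moreover, at almost every point the derivatives up to any order have a joint density (Theorem~\ref{density}), although the equation contains only one Brownian motion and no variable coefficient.
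\end{enumerate}

Lie brackets are a standard tool for invariant manifolds and hypoellipticity of SPDEs \cite{FT,BM,HM}. In \cite{BM,HM} they are generated from forcing profiles that vary in space. No such profiles are present here, so the spatial structure must be extracted from an arbitrary initial datum. Our main step, Theorem~\ref{core}, does this by a convex-geometric argument in frequency space. It borrows the symbolic representation of differential polynomials \cite{SW} and restriction to faces of Newton polyhedra \cite{Stu}. The use of lacunarity against algebraic differential equations is classical \cite{LR}. We also use the transformation of Doss and Sussmann \cite{Sus} and an elementary form of the pathwise Doob--Meyer principle \cite{FS}.

Section~\ref{frame} formulates the problem and Section~\ref{results} states the results. Section~\ref{alg} proves the algebraic theorem, which Section~\ref{paths} applies to sample paths. Section~\ref{ex} gives examples and counterexamples, and Section~\ref{concl} concludes.

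\section{Framework}\label{frame}

\subsection{Mathematical formulation of the problem}

Let $\T^d=(\R/2\pi\Z)^d$ and $e_k(x)=e^{ik\cdot x}$. For a series $a=\sum a_ke_k$ we write $\supp a=\{k:a_k\ne0\}$. Let $\cP$ be the ring of real polynomials in $u$ and its spatial derivatives, with total derivatives $D_1,\dots,D_d$. It contains every polynomial dictionary. We consider
\begin{equation}\label{spde}
du=F(u)\,dt+G(u)\circ dW(t),\qquad G(u)=\sigma_0+\sigma_1u+c\cdot\nabla u,\qquad u(0)=u_0,
\end{equation}
where $F\in\cP$ and $u_0\in C^\infty(\T^d;\R)$ is deterministic. The It\^o drift differs from $F$ by an affine expression determined by $G$.

For $X,Q\in\cP$ put $\cL_XQ(u)=\frac{d}{d\varepsilon}Q(u+\varepsilon X(u))|_{\varepsilon=0}$ and $[X,Y]=\cL_XY-\cL_YX$. Then $\cL_{[X,Y]}=[\cL_X,\cL_Y]$. Let $\g$ be the Lie algebra generated by $F$ and $G$.

If $Q$ is homogeneous of degree $m\geq1$, its \emph{symbol} is the symmetric polynomial $\widehat Q$ defined by
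\[
Q\Big(\sum a_ke_k\Big)=\sum\widehat Q(k_1,\dots,k_m)\,a_{k_1}\cdots a_{k_m}\,e_{k_1+\dots+k_m}.
\]
It is nonzero whenever $Q$ is.

\subsection{Assumptions and solutions}

\begin{assumption}[Principal part]\label{A1}
$F$ is the sum of $A(\partial)u$, with $A\neq0$ homogeneous of order $p\ge2$, and a polynomial in the derivatives of order less than $p$. One of the following holds.
\begin{itemize}
\item[\rm(P)] $p$ is even and $\xi\mapsto-A(i\xi)$ has positive definite Hessian at every $\xi\ne0$.
\item[\rm(D)] $d=1$ and $p$ is odd.
\end{itemize}
\end{assumption}

Case (P) includes all second-order elliptic operators and $-(-\Delta)^q$.

\begin{assumption}[Noise]\label{A2}
Either $\sigma_1\ne0$, or $\sigma_1=0\ne\sigma_0$ and the part of $F$ of highest degree is a nonzero multiple of $u^n$ with $n\ge2$.
\end{assumption}

If $\sigma_1\ne0$, we add a constant to $u$ so that $\sigma_0=0$. In both cases we then write $F=F_0+F_1+\dots+F_n$, where $F_m$ is homogeneous of degree $m$ and $F_1=P(\partial)u$.

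\begin{assumption}[Mode interaction]\label{A3}
There is a linear hyperplane $H\subset\R^d$ such that, for every $k\in\Z^d\setminus H$:
\begin{itemize}
\item[\rm(a)] $\widehat F_m(k,\dots,k)\ne0$ for some $m\ge2$;
\item[\rm(b)] for every $l\in\Z^d\setminus\R k$ there is $m\ge2$ such that $\widehat F_m(s_1k,\dots,s_{m-1}k,l)$ is a nonzero polynomial in $s$.
\end{itemize}
\end{assumption}

For $d=1$ we have $H=\{0\}$ and (b) is empty. The assumption then says that every nonzero mode produces a higher harmonic. In any dictionary containing $u^2$, it holds for all coefficient vectors outside a countable union of hyperplanes.

The flow of $G$ is the affine map $\Phi_sv=e^{\sigma_1s}v(\cdot+cs)+\sigma_0\int_0^se^{\sigma_1r}dr$, with linear part $\Phi_s'$. For $X\in\cP$ put $X^s(v)=(\Phi_s')^{-1}X(\Phi_sv)$. Since $X$ commutes with translations, $X^s$ belongs to $\cP$ and has coefficients entire in $s$. Also $\partial_sX^s=[G,X]^s$.

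A solution of \eqref{spde} is an adapted process $u(t)=\Phi_{W(t)}v(t)$, defined up to a stopping time $\zeta>0$, such that $v\in C^1([0,\zeta);C^\infty)$ and
\begin{equation}\label{ds}
\partial_tv=F^{W(t)}(v),\qquad v(0)=u_0.
\end{equation}
In case (P) we take the unique maximal solution. In case (D) our results apply to any solution that exists. There, for nonconstant $u_0$, we stop the solution if it becomes constant in space.

\section{Identifiability Analysis}\label{results}

Our condition on the initial datum is
\begin{equation}\label{span}
\supp u_0\ \text{ spans }\ \R^d,
\end{equation}
where $\supp$ denotes the Fourier support, as above. If \eqref{span} fails, then $\xi\cdot\nabla u_0=0$ for some $\xi\ne0$. Whenever solutions are unique, as in case (P), this constraint persists, and $F$ and $F+\xi\cdot\nabla u$ produce identical paths. So \eqref{span} is necessary for identifiability. The main theorem shows that it is sufficient.

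\begin{theorem}\label{main}
Suppose that Assumptions~\ref{A1}--\ref{A3} and \eqref{span} hold.
\begin{itemize}
\item[\rm(i)] Almost surely, there is no nonzero $Q\in\cP$ such that $Q(u)$ vanishes on a nonempty open subset of $(0,\zeta)\times\T^d$.
\item[\rm(ii)] In case (P), let $t>0$ lie outside a certain deterministic countable set. Almost surely on $\{t<\zeta\}$, the function $u(t,\cdot)$ is analytic and $Q(u(t,\cdot))\not\equiv0$ for every nonzero $Q\in\cP$.
\end{itemize}
\end{theorem}

To deduce identifiability, suppose that $u$ is observed on an open patch $J\times U$ and that $W$ is not observed. We say that $(\widetilde F,\widetilde G)\in\cP^2$ \emph{fits} the patch if
\begin{equation}\label{fit}
d\langle u\rangle=\widetilde G^2\,dt,\qquad
\widetilde G\circ d(\partial_iu)-(D_i\widetilde G)\circ du=(\widetilde G\,D_i\widetilde F-\widetilde F\,D_i\widetilde G)\,dt
\end{equation}
on $J$, for all $i$ and all rational points $x\in U$. The stochastic integrals are defined first for monomials and then by linearity, so one null set serves all candidates. These relations involve only the data. They hold for every solution of $du=\widetilde F\,dt+\widetilde G\circ d\widetilde W$, whatever the Wiener process $\widetilde W$.

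\begin{theorem}\label{ident}
Under the hypotheses of Theorem~\ref{main}, almost surely, the pairs that fit any nonempty open patch in $(0,\zeta)\times\T^d$ are exactly
\[
(\widetilde F,\widetilde G)=(F+aG,\ \pm G),\qquad a\in\R.
\]
\end{theorem}

\begin{proof}
These pairs satisfy \eqref{fit}. Conversely, the first relation and Theorem~\ref{main} give $\widetilde G^2=G^2$ in $\cP$, so $\widetilde G=\pm G$. Put $B=\widetilde F-F$. The second relation and Theorem~\ref{main} give $GD_iB-BD_iG=0$ in $\cP$. All total derivatives of the rational function $B/G$ therefore vanish, so it is constant.
\end{proof}

Neither ambiguity can be removed from one path of finite length. Indeed, $-W$ is a Wiener process, and the law of $W(t)-at$ is equivalent to that of $W$.

\begin{corollary}\label{spark}
In the setting of Theorem~\ref{main}(ii), the following holds almost surely on $\{t<\zeta\}$. For distinct monomials $Q_1,\dots,Q_K$ and almost every choice of points $x_1,\dots,x_M$, every square submatrix of $\big(Q_j(u)(t,x_i)\big)_{i,j}$ is invertible.
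\end{corollary}

\begin{proof}
The functions $Q_j(u(t,\cdot))$ are analytic and linearly independent. Each minor is thus a nonzero analytic function of the points.
\end{proof}

In particular, $2s$ points separate all $s$-sparse combinations of features. The next result, proved in Appendix~\ref{app}, also rules out any fixed nontrivial analytic relation between the derivatives.

\begin{theorem}\label{density}
Assume the hypotheses of Theorem~\ref{main} in case (P). For all $t>0$ outside a countable set, almost every $x$, and every $r$, the law of $(\partial^\alpha u(t,x))_{|\alpha|\le r}$ on $\{t<\zeta\}$ is absolutely continuous with respect to Lebesgue measure.
\end{theorem}

\section{Invariant Spaces of Constraints}\label{alg}

Call a linear subspace $I\subset\cP$ \emph{invariant} if it is spanned by homogeneous elements and is stable under each $\cL_{F_m}$ with $m\ge1$. The role of the noise is to force constraints to respect the linear and nonlinear parts of the drift separately.

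\begin{lemma}\label{split}
Under Assumption~\ref{A2}, every $F_m$ belongs to $\g$. Every subspace of $\cP$ that is stable under $\cL_F$, $\cL_G$ and all $D_i$ is invariant.
\end{lemma}

\begin{proof}
The algebra $\g$ contains a field $Y=u+c'\cdot\nabla u$. If $\sigma_1\ne0$, take $Y=G/\sigma_1$. Otherwise $\operatorname{ad}_G=\sigma_0\,\partial/\partial u$, and $u$ is a linear combination of $\operatorname{ad}_G^{n-1}F$ and $\operatorname{ad}_G^nF$. Since $[Y,F_m]=(m-1)F_m$, a polynomial in $\operatorname{ad}_Y$ extracts $F_m$ from $F$. Finally, $\cL_Y-c'\cdot D$ multiplies each homogeneous polynomial by its degree.
\end{proof}

A \emph{zero} of $I$ is a function or formal series at which every element of $I$ vanishes. A \emph{seed} is a complex trigonometric polynomial that is a zero of $I$ and whose support spans $\R^d$ and lies in an open half-space bounded by a linear hyperplane. In case (D) we take this half-space to be $(0,\infty)$.

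\begin{theorem}\label{core}
Under Assumptions~\ref{A1} and \ref{A3}, an invariant subspace that has a seed is $\{0\}$.
\end{theorem}

Put $E(k)=-\operatorname{Re}P(ik)$ in case (P). In case (D) put $E(k)=\pm\operatorname{Im}P(ik)$, with positive leading coefficient. The leading form $E_p$ of $E$ vanishes only at the origin. A tuple $(k_1,\dots,k_m)$ has \emph{momentum} $\sum k_i$ and \emph{energy} $\sum E(k_i)$. An $m$-tuple from a set $S$ is \emph{isolated} in $S$ if its permutations are the only $m$-tuples from $S$ with the same momentum and energy.

We will see that the symbol of a constraint vanishes at isolated tuples. The proof constructs so many of them that the symbol must be zero.

\subsection{Saturation and restriction}

We say that a series $a$ is a \emph{separated zero} of $I$ if
\begin{equation}\label{sep}
\sum_{\substack{k_1+\dots+k_m=k\\E(k_1)+\dots+E(k_m)=e}}\widehat Q(k_1,\dots,k_m)\,a_{k_1}\cdots a_{k_m}=0
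\end{equation}
for all $k,e$ and all homogeneous $Q\in I$, where $m=\deg Q$. These sums are finite wherever we use them.

Separated zeros obey a \emph{restriction principle}. Let $\omega$ be a real multiple of $E$ plus an affine function, and suppose that its minimum over $\supp a$ is attained exactly on a finite set $T$. Then $\sum_{k\in T}a_ke_k$ is a zero of $I$. To see this, note that $\sum\omega(k_i)$ depends only on momentum and energy, and is minimal exactly for tuples from $T$. The identities \eqref{sep} of minimal weight therefore involve precisely these tuples.

\begin{lemma}\label{sat}
Let $b$ be a seed of an invariant space $I$, and let $C$ be the convex cone generated by $\supp b$. There is a set $\Sigma$ with $\supp b\subset\Sigma\subset(C\cap\Z^d)\setminus\{0\}$ and the following properties.
\begin{itemize}
\item[\rm(a)] If $Q\in I$ is homogeneous of degree $m$, then $\widehat Q$ vanishes at every isolated $m$-tuple of $\Sigma$.
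\item[\rm(b)] If $m\ge2$ and $\widehat F_m$ is nonzero at an isolated $m$-tuple, its momentum lies in $\Sigma$.
\item[\rm(c)] If $\omega$ as above attains its minimum over $\Sigma$ exactly on a finite set $T$, then $I$ has a zero with support $T$.
\item[\rm(d)] Every extreme ray of $C$ not contained in $H$ contains infinitely many points of $\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider formal series supported in $(C\cap\Z^d)\setminus\{0\}$. Their products are well defined because $C$ is pointed. The equation $\dot a=F_m(a)$ is diagonal for $m=1$ and strictly triangular for $m\ge2$. It thus has a flow whose coefficients are entire in time. This flow preserves zeros of $I$, since the time derivatives of $Q(a(t))$ at $t=0$ are $(\cL_{F_m}^jQ)(a)$.

Let $\mathcal O$ be the orbit of $b$ under finite compositions of these flows, and let $\Sigma$ be the union of the supports of its elements. Every finite subset of $\Sigma$ lies in the support of a single element of $\mathcal O$. Indeed, after concatenating the relevant compositions, each required coefficient is a nonzero entire function of the times.

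For $a\in\mathcal O$, each coefficient of $Q(e^{tP(\partial)}a)$ is a finite sum of exponentials $\exp(t\sum_j P(ik_j))$. The exponent determines the energy, so $a$ is a separated zero. This gives (a), and the restriction principle gives (c).

Differentiating the flow of $F_m$ shows that $F_m(e^{tP(\partial)}a)$ is supported in $\Sigma$. If $\supp a$ contains the tuple in (b), the coefficient at its momentum contains an exponential that cannot cancel. This proves (b).

An extreme ray meets $\supp b$, and a tuple with momentum on that ray lies on the ray. If $k$ were the last point of $\Sigma$ on it, then $(k,\dots,k)$ would be isolated. Assumption~\ref{A3}(a) and part (b) would give $mk\in\Sigma$ for some $m\ge2$. This contradiction proves (d).
\end{proof}

The next lemma finds restrictions that do not lose dimension.

\begin{lemma}\label{face}
Let $S\subset\Z^d$, and let $\omega:S\to\R$ satisfy $\omega(\kappa)/|\kappa|\to\infty$ as $|\kappa|\to\infty$. Let $\Lambda$ be a space of linear forms, and let $S_0\subset S$ be a nonempty finite set on which no nonzero form in $\Lambda$ is constant. Then there is $\ell\in\Lambda$ with
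\[
|\ell|\le C(S_0,\Lambda)\big(\max_{S_0}\omega-\min_S\omega\big)
\]
such that the minimizers of $\omega-\ell$ form a finite set on which no nonzero form in $\Lambda$ is constant.
\end{lemma}

\begin{proof}
Let $y$ be the barycenter of $S_0$, and put $\varphi(\ell)=\max_{\kappa\in S}\big(\ell(\kappa-y)-\omega(\kappa)\big)$. Locally on $\Lambda$, this is a maximum of finitely many affine functions. We have $\varphi(0)=-\min_S\omega$ and $\varphi(\ell)\ge c|\ell|-\max_{S_0}\omega$ with $c=c(S_0,\Lambda)>0$. So the minimizers of $\varphi$ form a compact convex set obeying the stated bound.

Take an extreme point $\ell$ of this set. If a nonzero $\ell'\in\Lambda$ were constant on the minimizers of $\omega-\ell$, then $\varphi(\ell+s\ell')$ would be affine for small $|s|$, hence constant. This contradicts extremality.
\end{proof}

\subsection{Lacunary tuples in narrow cones}

Fix a unit vector $\nu\notin H$ with $e_*:=E_p(\nu)>0$. Since $\nabla E_p(\nu)\cdot\nu=pe_*\ge2e_*$, there is a closed circular cone $K$ around $\nu$ such that $K\cap H=\{0\}$ and
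\begin{equation}\label{cone}
\xi\cdot\xi'\ge0,\qquad\nabla E_p(\xi)\cdot\xi'\ge\tfrac74e_*|\xi|^{p-1}|\xi'|,\qquad E_p(\xi)\le\tfrac54e_*|\xi|^p\qquad(\xi,\xi'\in K).
\end{equation}
A subset of $\Z^d\setminus\{0\}$ is \emph{narrow} if only finitely many of its points lie outside $K$.

\begin{lemma}\label{conc}
Let $S$ be narrow. For all $m$ and $R$ there is $R'$ with the following property. If $|k|\ge R'$ and an $m$-tuple from $S$ has momentum and energy within $R$ of $k$ and $E(k)$, then all but at most one of its entries have norm at most $R'$.
\end{lemma}

\begin{proof}
Entries outside $K$ can be absorbed into $R$. Let the remaining entries be $l_1,l_2,\dots$, with $l_1$ the longest, and put $\rho=\sum_{i\ge2}|l_i|$. For large $|k|$, the norms $|l_1|$ and $|k|$ are comparable. Integrate $\nabla E$ along the segment from $l_1$ to $\sum l_i$. By \eqref{cone},
\[
E\Big(\sum l_i\Big)-\sum E(l_i)\ge\big(\tfrac74e_*-\tfrac54e_*-o(1)\big)|l_1|^{p-1}\rho\qquad(|k|\to\infty).
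\]
By hypothesis the left side is $O(|k|^{p-1})$. Hence $\rho$ is bounded.
\end{proof}

Let $\Pi$ be an affine subspace of positive dimension with direction space $L$. A subset of $\Pi$ is \emph{thin} if it is covered by finitely many sets $\{|q|\le R\}$, where each $q$ is a polynomial that is nonconstant on $\Pi$. Otherwise it is \emph{thick}. Proper algebraic subsets of $\Pi$ are thin. A set of lattice points on a line is thick exactly when it is infinite. Put
\[
L^\sharp=\{\delta:\nabla E_p(\xi)\cdot\delta=0\text{ for all }\xi\in L\}.
\]
Euler's identity gives $L^\sharp\cap L=\{0\}$. If $E(\cdot+\delta)-E$ is constant on $\Pi$, its terms of degree $p-1$ show that $\delta\in L^\sharp$.

Given a sequence $k^1,k^2,\dots$, we say that a statement holds \emph{for lacunary tuples} $(k^{n_1},\dots,k^{n_r})$ if it holds whenever $n_r$ is large enough and each other $n_i$ is large enough in terms of $n_{i+1},\dots,n_r$.

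Let $S\subset\Z^d$ with $S\cap\Pi$ thick. Then $S\cap\Pi$ contains a \emph{generic sequence}, by which we mean that $|k^n|\to\infty$ and the following hold.
\begin{itemize}
\item[(G1)] For each $\delta\in\Z^d$, the statement $k^n+\delta\in S$ is eventually true or eventually false. Let $S_\infty$ be the set of $\delta$ for which it is eventually true. For $\delta\in S_\infty$, the set $S\cap(\Pi+\delta)$ is thick in $\Pi+\delta$.
\item[(G2)] For each $\delta\in\Z^d$, either $E(\cdot+\delta)-E$ is constant on $\Pi$, or $|E(k^n+\delta)-E(k^n)|\to\infty$.
\item[(G3)] Each member of a prescribed countable family of nonzero polynomials on powers of $\Pi$ is nonzero at lacunary tuples.
\end{itemize}
To construct it, note that a thick set contains a sequence that eventually avoids each of countably many given thin sets. We avoid the bounded sets, those sets $\Pi\cap(S-\delta)$ that are thin, and the sublevel sets needed for (G2). For (G3), fix the arguments one at a time, starting with the last. At each stage, the values that make the remaining polynomial identically zero form a thin set, and only countably many such sets arise. A diagonal subsequence then completes (G1).

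Let $\Delta$ be the set of $\delta\in S_\infty$ for which $E(\cdot+\delta)-E$ is constant on $\Pi$. Since $\Delta\subset L^\sharp$,
\begin{equation}\label{delta}
\Delta\cap L=\{0\},\quad\text{and $\Delta$ is finite if it lies within bounded distance of $L$.}
\end{equation}

\begin{lemma}\label{lac}
Suppose that $S$ is narrow and $\Delta$ is finite, and fix $l\in S$. The following hold for lacunary tuples $(k_1,\dots,k_r)$, up to the order of the entries.
\begin{itemize}
\item[\rm(a)] Every $r$-tuple from $S$ with the momentum and energy of $(k_1,\dots,k_r)$ has the form $(k_1+\delta_1,\dots,k_r+\delta_r)$ with $\delta_i\in\Delta$.
\item[\rm(b)] Every $(r+1)$-tuple from $S$ with the momentum and energy of $(k_1,\dots,k_r,l)$ has the form $(k_1+\delta_1,\dots,k_r+\delta_r,\,l-\sum\delta_i)$ with $\delta_i\in\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Both parts follow from this claim, which we prove by induction on $r$. Fix $m\ge r$ and $R$. For lacunary tuples, every $m$-tuple from $S$ whose momentum and energy are within $R$ of those of $(k_1,\dots,k_r)$ contains entries $k_1+\delta_1,\dots,k_r+\delta_r$ with $\delta_i\in\Delta$.

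The case $r=0$ is empty. Let $C_0$ bound $|\delta|$ and $|E(k+\delta)-E(k)|$ for $\delta\in\Delta$ and $k\in\Pi$. Choose $k_2,\dots,k_r$ by the induction hypothesis, with parameters $m-1$ and $R+C_0$. Now let $k_1$ be far out in the sequence. By Lemma~\ref{conc}, one entry of the $m$-tuple is $k_1+\delta$, where $\delta$ and $E(k_1+\delta)-E(k_1)$ are bounded independently of $k_1$. Properties (G1) and (G2) then force $\delta\in\Delta$. Remove this entry and apply the induction hypothesis to the rest.
\end{proof}

\subsection{Proof of Theorem~\ref{core}}

Let $C$ and $\Sigma$ be associated with a seed by Lemma~\ref{sat}. Since $C$ spans $\R^d$, it has an extreme ray $\R_+\nu$ not contained in $H$. Let $K$ be the cone in \eqref{cone}.

\medskip\noindent\textbf{Step 1. There is a seed supported in $K$.}
This is clear for $d=1$, so let $d\ge2$. By Lemma~\ref{sat}(d), there is a generic sequence $k^n$ for $\Sigma$ on the line $\R\nu$. Note that $0\in\Sigma_\infty$. We claim that $\Sigma_\infty$ lies in no linear hyperplane containing $\nu$.

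Suppose that it lies in such a hyperplane $Z$. Choose an integer linear form $h$ that is nonnegative on $C$ and vanishes there only on $\R_+\nu$. Choose $l\in\Sigma\setminus Z$ with $h(l)$ minimal. The set $S=\Sigma\cap\{h\le h(l)\}$ lies within bounded distance of the ray, so it is narrow. The same sequence is generic for $S$. The corresponding set $\Delta$ lies in $Z$, satisfies $h\ge0$, and is finite by \eqref{delta}.

By Assumption~\ref{A3}(b), there is $m\ge2$ with $\widehat F_m(k_1,\dots,k_{m-1},l)\ne0$ for lacunary tuples. Any tuple from $\Sigma$ with the same momentum lies in $S$. If it also has the same energy, it has the form in Lemma~\ref{lac}(b). Its last entry $l-\sum\delta_i$ lies outside $Z$, so the minimality of $h(l)$ forces $h(\delta_i)=0$ for all $i$. Then $k_i+\delta_i$ lies on the ray, and $\delta_i=0$ by \eqref{delta}.

The tuple is therefore isolated, and Lemma~\ref{sat}(b) puts its momentum in $\Sigma$. Letting $k_1$ run along the sequence gives $k_2+\dots+k_{m-1}+l\in\Sigma_\infty\subset Z$. This contradicts $l\notin Z$ and proves the claim.

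Let $\Lambda$ be the space of linear forms vanishing at $\nu$. By the claim, there is a finite set $S_0\subset\Sigma_\infty$ on which no nonzero form in $\Lambda$ is constant. For large $n$ we have $S_0\subset\Sigma-k^n$. Define
\[
\omega_n(\kappa)=|k^n|^{2-p}\big(E(k^n+\kappa)-E(k^n)-\nabla E(k^n)\cdot\kappa\big).
\]
These functions are uniformly bounded on $S_0$. Moreover, $\omega_n(\kappa)\ge c|\kappa|^2$ for all $\kappa$ and all large $n$. This follows from Taylor's formula, condition (P), and the inequality $\int_0^1(1-\theta)|k+\theta\kappa|^{p-2}d\theta\ge c'|k|^{p-2}$.

Lemma~\ref{face}, applied to $\Sigma-k^n$, gives bounded forms $\ell_n$. The minimizers of $\omega_n-\ell_n$ satisfy $c|\kappa|^2\le\ell_n(\kappa)$, so they are uniformly bounded. Along a subsequence they form a fixed set $T$, whose image affinely spans $\R^d/\R\nu$. For large $n$, the set $k^n+T$ thus spans $\R^d$ and lies in $K$. By Lemma~\ref{sat}(c), it is the support of a seed.

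\medskip\noindent\textbf{Step 2. The new set $\Sigma$ is thick in $\R^d$.}
Redefine $C$ and $\Sigma$ using this seed, so that $C\subset K$. Choose faces $C_1\subset\dots\subset C_d=C$ with $\dim C_r=r$, and let $L_r$ be their spans. A tuple from $\Sigma$ with momentum in $L_r$ lies in $L_r$. We prove by induction that $\Sigma\cap L_r$ is thick in $L_r$. The case $r=1$ is Lemma~\ref{sat}(d).

Put $S=\Sigma\cap L_{r+1}$. Choose an integer linear form $h$ on $L_{r+1}$ with kernel $L_r$ that is nonnegative on $S$. Consider the layers $S\cap\{h=j\}$, $j\ge0$. Layer $0$ is thick by the induction hypothesis.

Suppose that there is a highest thick layer, lying in $\Pi=\{h=j_*\}$, and take a generic sequence in it. By (G1),
\begin{equation}\label{height}
-j_*\le h(\delta)\le0\qquad(\delta\in S_\infty).
\end{equation}
By \eqref{delta}, $\Delta$ is finite and its nonzero elements have negative height.

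If $j_*=0$, then $\Delta=\{0\}$. Take $l\in S$ with $h(l)>0$. By Assumption~\ref{A3}(b), some $\widehat F_m(\cdot,\dots,\cdot,l)$ is a nonzero polynomial on $\Pi^{m-1}$. For lacunary tuples, $(k_1,\dots,k_{m-1},l)$ is isolated by Lemma~\ref{lac}(b), and $\widehat F_m$ is nonzero there by (G3).

If $j_*>0$, apply Assumption~\ref{A3}(a) at a point of $S\cap\Pi$. It shows that some $\widehat F_m$ with $m\ge2$ is a nonzero polynomial on $\Pi^m$. Lacunary $m$-tuples are isolated, because the shifts in Lemma~\ref{lac}(a) sum to zero and nonzero shifts have negative height. Again $\widehat F_m$ is nonzero there by (G3).

In both cases Lemma~\ref{sat}(b) puts the momentum in $S$. Letting $k_1$ run along the sequence produces an element of $S_\infty$ of positive height, contrary to \eqref{height}.

So infinitely many layers are thick. A nonconstant polynomial on $L_{r+1}$ is either nonconstant on all but finitely many hyperplanes $\{h=j\}$, or is a function of $h$ whose modulus tends to infinity. Finitely many sublevel sets therefore cannot cover $S$. This completes the induction.

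\medskip\noindent\textbf{Step 3. Conclusion.}
Suppose that $Q\in I$ is nonzero and homogeneous. Its degree $m$ is positive because $I$ has a zero. Take a generic sequence for $\Sigma$ in $\Pi=\R^d$, with $\widehat Q$ included in (G3). Here $\Delta=\{0\}$, so lacunary $m$-tuples are isolated. At these tuples $\widehat Q\ne0$ by (G3), contrary to Lemma~\ref{sat}(a). Hence $I=\{0\}$. \qed

\section{Proof of Theorem~\ref{main}}\label{paths}

In each case we construct an invariant space of constraints and find a seed for it.

\subsection{Parabolic SPDE}\label{par}

\textbf{Step 1. Analytic dependence.}
Let $C_0[0,1]$ be the space of continuous paths starting at $0$. Let $\Omega$ be the set of pairs $(t,w)\in(0,\infty)\times C_0[0,1]$ for which
\[
\partial_\theta v=tF^{w(\theta)}(v),\qquad v(0)=u_0,
\]
has a solution on $[0,1]$. Put $\mathcal U(t,w)=\Phi_{w(1)}v(1)$. Then $u(t)=\mathcal U(t,W(t\,\cdot))$.

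For large $r$, the operator $A(\partial)$ generates an analytic semigroup on $H^r$, and the remaining terms are polynomial maps $H^r\to H^{r-p+1}$. We use the standard consequences of the implicit function theorem for the mild equation \cite[Section 3.4]{Hen}. The set $\Omega$ is open, and the solution depends analytically on its initial value, on $t>0$, on $w$ and on the lower-order coefficients. Existence times do not depend on $r$. Adding $y\cdot\nabla v$ to the equation translates $v(1)$ by $y$, which gives analyticity in space as well \cite{Ang}. Thus $Q(\mathcal U(t,w))(x)$ is analytic on $\Omega\times\T^d$ for every $Q\in\cP$.

The set $\Omega$ is connected. Indeed, as $\lambda$ decreases from $1$, the path $(\lambda t,w(\lambda\,\cdot))$ stays in $\Omega$. It enters the convex set $\{t<t_0,\ \|w\|<1\}$, which lies in $\Omega$ for small $t_0$.

\medskip\noindent\textbf{Step 2. Constraints persist under the linear flow.}
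Let $\mathcal R$ be the closure of $\mathcal U(\Omega)$ in $C^\infty$. It contains $u_0$. Prolonging $w$ by a constant shows that $\mathcal R$ is preserved by the local semiflow $S_h$ of $F$. Prolonging $w$ by steep linear pieces shows that it is preserved by every $\Phi_s$. By Lemma~\ref{split}, the space
\[
I=\{Q\in\cP:Q(v)\equiv0\text{ for all }v\in\mathcal R\}
\]
is therefore invariant.

Let $\mathcal Z$ be the class of smooth real functions, defined on open subsets of the spaces $H^r$ with $r$ large, that vanish on $\mathcal R$. It is stable under composition with $S_h$ and under differentiation along $F$ and $G$, with $r$ increased as needed. It is thus stable under $\cL_X$ for every $X\in\g$.

Take $X=F_1-F\in\g$, which has order less than $p$, and let $S^\varepsilon$ be the semiflow of $F+\varepsilon X$. For small $t$, the function $S_t^\varepsilon u_0$ is defined and analytic for $|\varepsilon|<2$. Let $\Psi(v)=Q(v)(x)$ with $Q\in I$. Differentiating $\Psi(S_{t-s}S_s^\varepsilon u_0)$ in $s$ gives
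\[
\Psi(S_t^\varepsilon u_0)=\varepsilon\int_0^t\cL_X(\Psi\circ S_{t-s})(S_s^\varepsilon u_0)\,ds.
\]
The functional in the integrand again belongs to $\mathcal Z$, so the identity can be iterated. The left side is then $O(\varepsilon^j)$ for every $j$, and it vanishes by analyticity. At $\varepsilon=1$ we obtain
\begin{equation}\label{lin}
Q(e^{tP(\partial)}u_0)=0\qquad(Q\in I).
\end{equation}
This holds for small $t$, and hence for all $t>0$ by analyticity in $t$.

\medskip\noindent\textbf{Step 3. A seed.}
For homogeneous $Q$, each Fourier coefficient of \eqref{lin} is an absolutely convergent sum of exponentials in $t$. Only finitely many terms have exponents in any given right half-plane. Letting $t\to\infty$ shows successively that the total coefficient of each exponent is zero. So $u_0$ is a separated zero of $I$.

The set $\supp u_0$ is symmetric and spans $\R^d$, so it spans affinely. Apply Lemma~\ref{face} with $\omega=E$ and with $\Lambda$ the space of all linear forms. The restriction principle gives a zero of $I$ whose support is finite and has a $d$-dimensional convex hull. This zero is separated, by the argument in Lemma~\ref{sat}. Some facet of the hull lies in a hyperplane missing the origin, and restriction to that facet gives a seed. By Theorem~\ref{core}, $I=\{0\}$.

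\medskip\noindent\textbf{Step 4. Return to Brownian paths.}
Fix $Q\ne0$. Since $I=\{0\}$, there is $x$ such that $f(t,w)=Q(\mathcal U(t,w))(x)$ is not identically zero on the connected set $\Omega$. Cover $\Omega$ by countably many products of an interval and a ball contained in $\Omega$. In each product, the times at which $f(t,\cdot)$ vanishes on the whole ball form a discrete set.

Fix $t$ outside these countably many times. Every zero of $f(t,\cdot)$ then has finite order along some direction from a fixed countable dense set of Cameron--Martin paths. Zeros of finite order are isolated on lines in that direction. By Fubini's theorem, the zero set is null for the law of $W(t\,\cdot)$. Hence $Q(u(t,\cdot))\not\equiv0$ almost surely on $\{t<\zeta\}$.

It remains to treat all $Q$ at once. Elements of a differential field of characteristic zero that are linearly independent over the constants have a nonzero generalized Wronskian \cite[Chapter II, Section 1]{Kol}. So each finite set of distinct monomials $Q_j$ has a determinant $\det(D^{\alpha_i}Q_j)\ne0$ in $\cP$. Apply the preceding argument to these countably many determinants. All monomials are then linearly independent at $u(t,\cdot)$, which proves (ii). Using a countable dense set of admissible times and analyticity in $x$ gives (i). \qed

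\subsection{Dispersive SPDE}\label{disp}

We fix a path of $W$ that is $C^1$ on no interval. The implicit function theorem gives the following fact on any time interval:
\begin{equation}\label{rough}
q\in C^1\ \text{ and }\ q(t,W(t))\equiv0\quad\Longrightarrow\quad\partial_2q(t,W(t))\equiv0.
\end{equation}
Suppose that a nonzero constraint holds on an open set. By passing to the frame that moves with $cW(t)$, we may assume $c=0$.

\medskip\noindent\textbf{Step 1. An invariant space.}
Let $r$ be minimal such that a nonzero polynomial in $u,\dots,\partial_x^ru$ vanishes on some nonempty open set. Among these polynomials choose one of least degree. Its derivative in the last variable cannot vanish identically there. So on a small rectangle $J\times U$ we have
\begin{equation}\label{ode}
\partial_x^ru=\phi(u,\dots,\partial_x^{r-1}u),
\end{equation}
where $\phi$ is algebraic and holomorphic on a ball $B\subset\mathbb C^r$. For $r=0$ this means that $u$ is constant on the rectangle.

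Let $I$ be the space of constraints on $J\times U$. For $Q\in I$ and $x\in U$, put $q(t,s)=Q(\Phi_sv(t))(x)$. By \eqref{rough}, $\cL_GQ\in I$. Iterating, the entire function $q(t,\cdot)$ vanishes to infinite order at $W(t)$, so $q\equiv0$. Differentiating in $t$ and setting $s=W(t)$ gives $\cL_FQ\in I$. By Lemma~\ref{split}, $I$ is invariant.

\medskip\noindent\textbf{Step 2. The solution is entire in $x$.}
Substituting \eqref{ode} and its derivatives defines a homomorphism $\pi$ from $\cP$ to algebraic holomorphic functions on $B$. Its kernel is $I$. Indeed, if $Q\in I$ and $\pi(Q)\ne0$, the constant term of a minimal polynomial equation for $\pi(Q)$ would give a constraint of order less than $r$.

Consequently $\cL_{F_1}$ descends to a holomorphic vector field $V$ on $B$, and $\pi(D^iP(D)^ju)=V^j\pi(D^iu)$. For $i<p$, Cauchy estimates bound these functions by $C^{j+1}j!$ on a smaller ball. Repeated division by $P$ writes $\xi^N$ as a combination of the polynomials $\xi^iP(\xi)^j$ with $i<p$ and $j\le N/p$. The coefficients have total size at most $C^N$. After shrinking $J\times U$, we obtain
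\[
|\partial_x^Nu|\le C^{N+1}\lfloor N/p\rfloor!\qquad\text{on }J\times U.
\]
Thus $u(t,\cdot)|_U$ extends to an entire function $\widetilde u(t,\cdot)$. It is continuous in $t$ and bounded by $C\exp(C|x|^{p/(p-1)})$.

By analytic continuation, $\Phi_{-W(t)}\widetilde u$ satisfies the differential equation in \eqref{ds} on $J\times\R$. Its difference $z$ with $v$ solves an equation
\[
\partial_tz=a\,\partial_x^pz+\sum_{j<p}r_j(t,x)\,\partial_x^jz
\]
with $a\ne0$ real and locally bounded coefficients $r_j$. For odd $p\ge3$, the unique continuation theorem of Saut and Scheurer \cite{SS} states that a solution in $L^2_{\rm loc}(J;H^p_{\rm loc})$ which vanishes on $J\times U$ vanishes on $J\times\R$. Hence $u=\widetilde u$ there.

Fix $t\in J$. Then $u(t,\cdot)=\sum a_ke_k$ is nonconstant, entire, and a zero of $I$. Shifting the contour of integration gives $|a_k|\le Ce^{-c|k|^p}$.

\medskip\noindent\textbf{Step 3. A seed.}
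If $\supp a$ is finite, its largest element $k$ is positive because $u$ is real. For $Q\in I$ homogeneous of degree $m$, the coefficient of $e_{mk}$ in $Q(a)$ gives $\widehat Q(k,\dots,k)=0$. So $e_k$ is a seed.

Otherwise $\supp a$ is unbounded above. Put $\psi(l)=|l|^{5/2}$. Since $p\ge3$, the sequence $|a_l|e^{\psi(l)+yl}$ has a maximum at some index $k$, and $k\to\infty$ as $y\to\infty$. With $y'=y+\psi'(k)$, convexity of $\psi$ gives
\[
|a_l|e^{y'l}\le|a_k|e^{y'k}\exp\big(-c\sqrt k\,(l-k)^2\big)\qquad(l\in\Z).
\]
The coefficient of $e_{mk}$ in $Q(a)$ is zero. Dividing it by $a_k^m$, we find $|\widehat Q(k,\dots,k)|\le Ck^Ce^{-c\sqrt k}$ along a sequence $k\to\infty$. The polynomial $\widehat Q(k,\dots,k)$ is therefore zero, and $e_1$ is a seed.

In both cases Theorem~\ref{core} gives $I=\{0\}$, a contradiction. \qed

\section{Examples and Counterexamples}\label{ex}

\subsection{Equations covered by the theory}

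Suppose that $F_n=R(\partial)(u^n)$ with $n\ge2$, so that $\widehat F_n=R(i\sum k_j)$. Assumption~\ref{A3} holds if $R=a+b\cdot\nabla\ne0$, with $H=b^\perp$ when $a=0$. It also holds if $R=\Delta$.

For $\sigma_1\ne0$, the results therefore apply to the viscous Burgers, Fisher--KPP, Allen--Cahn, Swift--Hohenberg and Cahn--Hilliard equations in every dimension. In one dimension they also apply to the Kuramoto--Sivashinsky, KdV, modified KdV and Kawahara equations. For Fisher--KPP, Allen--Cahn and Swift--Hohenberg, spatially constant additive noise is enough. In particular, they cover the test equation
\[
du=(3uu_x+0.5u_{xx})\,dt+(5+2u)\,dW(t)
\]
of \cite{CH}, with any nonconstant smooth initial datum.

For reaction and convection terms we obtain a complete dichotomy.

\begin{corollary}
Let $F=P_0(\partial)u+f(u)+\operatorname{div}h(u)$ satisfy Assumption~\ref{A1}(P), where $f$ and $h$ are polynomials, and let $\sigma_1\ne0$. The conclusion of Theorem~\ref{main}(i) holds for every $u_0$ satisfying \eqref{span} if and only if $f$ and $h$ are not both affine.
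\end{corollary}

\begin{proof}
The nonlinear case was checked above. In the affine case, the solution with $u_0=\sum_i\cos x_i$ satisfies $\partial_1(\Delta+1)u=0$ at all times.
\end{proof}

\subsection{The role of the assumptions}

Neither Assumption~\ref{A2} nor either part of Assumption~\ref{A3} can simply be omitted.
\begin{enumerate}
\item \emph{No noise, or pure transport noise.} For $\lambda>1$, the drift $u_{xx}+\lambda(u-u^3)$ has nonconstant periodic steady states. The noise $cu_x$ only translates them, so the drift itself is a constraint.
\item \emph{Additive noise for KdV.} Let $F=-6uu_x-u_{xxx}$ and $G=\sigma_0$. A random Galilean transformation removes the noise \cite{Wad}. A solution starting from a cnoidal wave therefore keeps the constraint $u_xu_{xxxx}-u_{xx}u_{xxx}+6u_x^3=0$.
\item \emph{Failure of Assumption~\ref{A3}(a).} For $F=-u_{xxxx}+(\partial_x^2+4)(u^2)$ and $G=u$, the span of $1,\cos x,\sin x$ is preserved.
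\item \emph{Failure of Assumption~\ref{A3}(b).} For $F=\Delta u+|\nabla u|^2$, $G=u$ and $u_0=\cos x_1+\cos x_2$, the constraint $\partial_1\partial_2u=0$ persists.
\end{enumerate}

\section{Conclusion}\label{concl}

Under Assumptions~\ref{A1}--\ref{A3}, identifying a nonlinear SPDE does not require spectrally rich initial data. It is enough that the initial frequencies span $\R^d$. One patch of one path then determines the equation among all differential polynomials, up to a sign and a Girsanov parameter.

These results concern exact data and pathwise features. They give no bound on condition numbers, and they do not establish the rank of the path-averaged feature matrix used in \cite{CH}. Systems, nonlinear noise coefficients and dispersive equations in several dimensions also remain open.

\appendix
\section{Proof of Theorem~\ref{density}}\label{app}

\textbf{Step 1. A nonzero determinant.}
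Take $m\ge2$ with $F_m\ne0$. The symbol of $\operatorname{ad}_{F_1}^jF_m$ is
\[
\Big(\sum_a P(ik_a)-P\Big(i\sum_a k_a\Big)\Big)^j\,\widehat F_m.
\]
The expression in parentheses is nonconstant because $p\ge2$. So $[\g,\g]$ contains elements of arbitrarily high differential order.

Suppose that $\sum_{|\alpha|\le r}c_\alpha D^\alpha Y=0$ for all $Y\in[\g,\g]$, with $c_\alpha\in\cP$ not all zero. Let $r'$ be the largest $|\alpha|$ with $c_\alpha\neq0$. Take $Y$ of order $N$ greater than the orders of all $c_\alpha$. The dependence of the relation on derivatives of order $N+r'$ gives
\[
\Big(\sum_{|\alpha|=r'}c_\alpha\xi^\alpha\Big)\Big(\sum_{|\beta|=N}\frac{\partial Y}{\partial(\partial^\beta u)}\,\xi^\beta\Big)=0,
\]
which is impossible. Hence there are $Y_j\in[\g,\g]$ for which the square matrix $(D^\alpha Y_j)_{|\alpha|\le r,\,j}$ has a nonzero determinant $Q\in\cP$.

Fix $t$ as in Theorem~\ref{main}(ii). By that theorem and Fubini's theorem, for almost every $x$ we have $Q(u)(t,x)\ne0$ almost surely on $\{t<\zeta\}$. Fix such an $x$, and write $\mathrm j(v)=(\partial^\alpha v(x))_{|\alpha|\le r}$.

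\medskip\noindent\textbf{Step 2. The derivative with respect to $W$ is surjective.}
Let $\lambda$ be a linear form annihilating the range of the derivative of $W\mapsto\mathrm j(u(t))$. Let $\mathcal J_{s,t}$ be the linearized flow of \eqref{ds}, and put
\[
q_Y(s,y)=\lambda\Big(\mathrm j\big(\Phi'_{W(t)}\,\mathcal J_{s,t}\,Y^y(v(s))\big)\Big).
\]
This function is $C^1$ and is entire in $y$. It satisfies
\[
\partial_2q_Y=q_{[G,Y]},\qquad(\partial_1q_Y)(s,W(s))=q_{[F,Y]}(s,W(s)).
\]

Let $\mathcal V$ be the space of $Y\in\cP$ with $q_Y(s,W(s))=0$ on $[0,t]$. Variations of $W$ supported in $(0,t)$ show that $[G,F]\in\mathcal V$. By \eqref{rough}, $\mathcal V$ is stable under $\operatorname{ad}_G$. Hence $q_Y\equiv0$ for $Y\in\mathcal V$, and so $\mathcal V$ is also stable under $\operatorname{ad}_F$. It therefore contains $[\g,\g]$.

Taking $s=t$ gives $\lambda(\mathrm j(Y_j(u(t))))=0$ for every $j$. Since $Q(u)(t,x)\ne0$, we conclude that $\lambda=0$.

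The $C^1$ map $W\mapsto\mathrm j(u(t))$ is thus almost surely a submersion. Near each such path it is already a submersion along a finite-dimensional Cameron--Martin subspace. Conditioning on the complementary Gaussian coordinates shows that preimages of Lebesgue null sets are null there. A countable covering completes the proof. \qed

\end{document}
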